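# On Single-Index Coefficient Regression When the Slopes Do Not Vary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-index coefficient model of Xia and Li, the threshold variable and the bandwidth are chosen together by cross-validation. We ask how accurate the chosen threshold variable is when it is a linear combination of the regressors and the only nonlinearity is in the intercept, as in a single-index regression or the Hénon map. The direction is then identified, but its information is zero. We analyze the estimator for geometrically absolutely regular data, a smooth kernel, bandwidths of order $n^{-1/5}$, and a fit confined to a bounded convex region. If the criterion extends to the boundary of that region, we allow at most four regressors, or eight for an ellipsoid. The exact rate is $n^{-3/10}$, $n^{-7/30}$, or $n^{-1/5}$, according to the sign of an eigenvalue that depends on the trimming. With two regressors and no further trimming, the limit is the cube root of a normal variable. In all three cases the fitted slopes show spurious variation of larger order than the usual $n^{-2/5}$ standard errors.

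KEY WORDS: Absolute regularity; Cross-validation; Degenerate U-statistic; Singular information; Threshold variable; Varying-coefficient model.

## 1. INTRODUCTION

Xia and Li (1999) introduced regression models whose coefficients are unknown functions of one estimated threshold variable. In the version that they fitted to the Hénon map, the Canadian lynx series, and a set of ergometer data, the threshold variable is a linear combination of the regressors:

$$y_t=\phi_0(\theta_0^Tx_t)+\phi_1(\theta_0^Tx_t)x_{t1}+\cdots+\phi_p(\theta_0^Tx_t)x_{tp}+\varepsilon_t,\tag{1}$$

where $x_t\in\mathbb R^p$, $p\ge2$, and $|\theta_0|=1$. They estimated $\theta_0$ and the bandwidth by minimizing a leave-one-out sum of squares, extending the method of Härdle, Hall, and Ichimura (1993).

The root-$n$ theory of Xia and Li (1999) assumes that the regressors are not collinear given the threshold variable, and so it does not cover (1). Fan, Yao, and Cai (2003) studied identification and estimation in (1). Lu, Tjøstheim, and Yao (2007) proved root-$n$ consistency of a profile estimator under dependence, without confining the search to a shrinking neighborhood of $\theta_0$. Xue and Wang (2012) constructed confidence regions under positive definiteness conditions on the relevant moment matrices. These results concern criteria with a nondegenerate quadratic term at $\theta_0$.

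Rotate the coordinates so that $\theta_0=(1,0,\ldots,0)^T$, and write $x=(u,v)$ with $v\in\mathbb R^{p-1}$. Then (1) becomes

$$y_t=a(u_t)+\beta(u_t)^Tv_t+\varepsilon_t.\tag{2}$$

Someone who fits (2) does not know beforehand that the slopes $\beta(\cdot)$ vary. What does cross-validation choose if they do not, that is, if

$$y_t=a(u_t)+\beta^Tv_t+\varepsilon_t\tag{3}$$

with $a$ nonlinear? Model (3) contains the single-index model of Ichimura (1993) with a linear index, and it is the extended partially linear model of Xia, Tong, and Li (1999). The one-step Hénon map also has this form. Under (3), $\theta_0$ is identified within (2), but its information matrix is zero.

In parametric problems identified only at second order, the familiar rate is $n^{-1/4}$ (Sargan 1983; Rotnitzky, Cox, Bottai, and Robins 2000; Dovonon and Hall 2018). We show that, under conditions (C1)–(C6) below, the cross-validated direction never has this rate. Its behavior is decided by a matrix $\Gamma$ that measures the effect of trimming the criterion. The last column of the table gives the order of the amount by which the minimized criterion falls below its best value at $\theta_0$.

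| Smallest eigenvalue of $\Gamma$ | Exact rate | Scaled error | Fall in the criterion |
|---|---|---|---|
| Positive | $n^{-3/10}$ | Normal limit | $1$ |
| Zero | $n^{-7/30}$ | Tends to the minimizer of a randomly tilted quartic | $n^{1/15}$ |
| Negative | $n^{-1/5}$ | Approaches a fixed set that excludes 0 | $n^{1/5}$ |

The middle case holds whenever the same observations enter the fit and the criterion. For a design whose law does not change with $n$, we also show that the anomaly then persists for generic slopes whose variation is $o(n^{-1/5})$.

The randomness in these limits comes from a degenerate quadratic form in the errors. Such forms also govern cross-validated bandwidths (Härdle, Hall, and Marron 1988), and they enter the limit theory for many weak moments (Newey and Windmeijer 2009) and for small bandwidths (Cattaneo, Crump, and Jansson 2014). In those problems the limits remain normal. Odd roots of normal variables appear in Rotnitzky et al. (2000), where they arise from identification at third or higher order. To our knowledge, no limit theory has been given for the index of (1) under (3).

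Section 2 defines the estimator and states the results, Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. THE ESTIMATOR AND MAIN RESULTS

Let $X=(1,x^T)^T$, and fix sets $\mathcal A\subset\mathcal B\subset\mathbb R^p$. Observations in $\mathcal B$ are used for fitting, and those in $\mathcal A$ are used for validation. Let $\hat\Phi_{\theta,h}(z)$ minimize

$$\sum_{x_s\in\mathcal B}(y_s-\Phi^TX_s)^2K\{(\theta^Tx_s-z)/h\}$$

over $\Phi\in\mathbb R^{p+1}$, and let $\hat\Phi^{(-t)}_{\theta,h}(z)$ be computed without observation $t$. Define

$$\hat S(\theta,h)=\sum_{x_t\in\mathcal A}\{y_t-\hat\Phi^{(-t)}_{\theta,h}(\theta^Tx_t)^TX_t\}^2 .$$

When $\mathcal B$ supports $x_t$, this is the criterion of Xia and Li (1999). Put $b=n^{-1/5}$. Let $(\hat\theta,\hat h)$ minimize $\hat S$ over all unit vectors $\theta$ and over $C_1b\le h\le C_2b$, where $C_1>0$. The proofs show that these quantities are well defined with probability tending to 1. We write $\theta=(\theta_1,\tau^T)^T$ with $\theta_1\ge0$, so that $\hat\tau$ is the error in the estimated direction.

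Dots denote derivatives. The conditions are as follows.

(C1) The sequence $(x_t,\varepsilon_t)$ is strictly stationary and absolutely regular, with geometrically decreasing coefficients. The error $\varepsilon_t$ is independent of $\{x_s,s\le t;\ \varepsilon_s,s<t\}$. It has mean 0, variance $\sigma^2>0$, and moments of all orders.

(C2) The set $\mathcal B$ is compact and convex, with nonempty interior. The density $f$ of $x_t$ is positive and Lipschitz on $\mathcal B$.

(C3) The set $\mathcal A$ is compact and its boundary has measure zero. Either $\mathcal A$ lies in the interior of $\mathcal B$, or $p\le4$, or $\mathcal B$ is an ellipsoid and $p\le8$.

(C4) The derivative $\ddot a$ is locally Lipschitz, and $\ddot a(u)\ne0$ at some interior point $(u,v)$ of $\mathcal A$.

(C5) The kernel $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere, with a Lipschitz second derivative on $\mathbb R$.

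Condition (C1) allows autoregressions. Condition (C3) ensures that the windows used in the criterion contain enough observations, even at the ends of the range of the index. Condition (C4) excludes a linear regression function, for which no direction is identified.

Let $w$ be the indicator of $\mathcal A$, let $\mathcal U$ be the range of $u$ on $\mathcal B$, and write $E_{\mathcal A}[\,\cdot\,]=\int_{\mathcal A}(\cdot)f\,dx$. Under $E_u$, let $V$ and $V'$ be independent, each with the law of $v_t$ given $u_t=u$ and $x_t\in\mathcal B$. Define

$$P_u(v,v')=1+(v-E_uV)^T(\operatorname{var}_uV)^{-1}(v'-E_uV),\qquad q(x)=vv^T-E_u[P_u(v,V)VV^T].$$

Thus $P_u$ is the kernel of the projection onto affine functions of $v$, and $q$ is the residual of $vv^T$. In particular $E_uq=0$, and

$$r_1^Tq(u,\cdot)r_2\ \text{ is a polynomial of degree exactly two whenever } r_1,r_2\ne0.\tag{4}$$

Replacing $u$ by $u+\tau^Tv$ in (2) and differentiating at $\tau=0$ gives $(\dot a+\dot\beta^Tv)v$. Its residual after projection is $q\dot\beta$. With normal errors, the efficient information from the observations in $\mathcal B$ is therefore $\sigma^{-2}E_{\mathcal B}[q\dot\beta\dot\beta^Tq]$. By (4), this matrix is positive definite if smooth slopes vary on $\mathcal U$, and it is zero if they do not.

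Let $k_1=\int z^2K(z)\,dz$ and $k_2=\int K^2(z)\,dz$. For $\omega\in\mathbb R^{p-1}$, define

$$F(\omega)=\tfrac14E_{\mathcal A}[\ddot a^2(\omega^Tq\omega-k_1)^2]=F(0)+\omega^T\Gamma\omega+Q(\omega),$$

$$\Gamma=-\tfrac12k_1E_{\mathcal A}[\ddot a^2q],\qquad Q(\omega)=\tfrac14E_{\mathcal A}[\ddot a^2(\omega^Tq\omega)^2],\qquad \nu=\sigma^2k_2\int_{\mathcal U}E_u[w(u,V)P_u(V,V)]\,du .$$

By (4) and (C4), $Q(\omega)$ is at least a positive multiple of $|\omega|^4$, and $F$ has a positive minimum $F_*$. Let $\Omega_*$ be its set of minimizers. Put

$$c_0=\{\nu/(4F(0))\}^{1/5},\qquad c_*=\{\nu/(4F_*)\}^{1/5}.$$

The last condition says that the range of bandwidths is wide enough.

(C6) $C_1<c_0$ and $c_*<C_2$.

The noise is described by

$$\Psi_u(\zeta,v,v')=(K*K)(\zeta)\,E_u[w(u,V)P_u(v,V)P_u(V,v')]-K(\zeta)\{w(u,v)+w(u,v')\}P_u(v,v'),$$

$$\Sigma=2\sigma^4\int_{\mathcal U}\int E_u\big[\{\partial_\zeta\Psi_u(\zeta,V,V')\}^2(V-V')(V-V')^T\big]\,d\zeta\,du .$$

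The criterion depends on $(\theta,h)$ only through $\theta/h$. Near $\theta_0$ we use the coordinates $\omega=\tau/h$ and $c=h/(b\theta_1)$, and we write it as $\hat S(\omega,c)$.

**Theorem 1.** Suppose that (3) and (C1)–(C5) hold. Then $\hat\tau=O_p(b)$ and, uniformly on compact subsets of $\mathbb R^{p-1}\times(0,\infty)$,

$$\hat S(\omega,c)=\sum_{x_t\in\mathcal A}\varepsilon_t^2+b^{-1}\Big\{c^4F(\omega)+\frac\nu c\Big\}+b^{-1/2}Z_n(\omega,c)+R_n(c)+O(|\omega|\log n)+o_p(1).\tag{5}$$

Here $R_n(c)=O(\log n)$ is free of $\omega$, and the process $Z_n$ has the following properties.

(a) $Z_n$ and its first two derivatives are uniformly $O_p(n^\delta)$ for every $\delta>0$.

(b) For fixed $c$, $\nabla_\omega Z_n(0,c)\xrightarrow{D}N(0,\Sigma/c)$, and $\Sigma$ is positive definite.

(c) For fixed $c$ and $\omega\ne0$, $Z_n(\omega,c)-Z_n(-\omega,c)$ has a centered, nondegenerate normal limit.

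In the regular theory, the criterion separates into a function of the direction and a function of the bandwidth. In (5) the two interact through $\Gamma$. Put

$$\Lambda_n=\min_{C_1b\le h\le C_2b}\hat S(\theta_0,h)-\hat S(\hat\theta,\hat h),\qquad \xi\sim N(0,c_0^{-3}\Sigma).$$

**Theorem 2.** Suppose that (3) and (C1)–(C6) hold. Then $n^{1/5}\hat h\to c_*$ in probability, and exactly one of the following cases applies.

(a) If $\Gamma$ is positive definite, then $c_*=c_0$,

$$n^{3/10}\hat\tau\xrightarrow{D}(2c_0^2\Gamma)^{-1}\xi,\qquad \Lambda_n\xrightarrow{D}\xi^T\Gamma^{-1}\xi/(4c_0^2).$$

(b) If the smallest eigenvalue of $\Gamma$ is zero, then $c_*=c_0$,

$$n^{7/30}\hat\tau\xrightarrow{D}\mathop{\rm argmin}_{r\in\ker\Gamma}\{Q(r)-\xi^Tr\},\qquad n^{-1/15}\Lambda_n\xrightarrow{D}\max_{r\in\ker\Gamma}\{\xi^Tr-Q(r)\}.$$

Almost surely, the minimizer is unique and nonzero, and the maximum is positive.

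(c) If $\Gamma$ has a negative eigenvalue, then $c_*>c_0$, $0\notin\Omega_*$, and, in probability,

$$\operatorname{dist}(n^{1/5}\hat\tau,\ c_*\Omega_*)\to0,\qquad n^{-1/5}\Lambda_n\to\tfrac54\nu(c_0^{-1}-c_*^{-1}).$$

If $\Omega_*=\{\omega_*,-\omega_*\}$, as is always so in this case when $p=2$, then each sign has limiting probability $1/2$.

In every case, $\hat\theta$ lies with probability tending to 1 outside the neighborhoods of radius $O(n^{-\delta})$, $\delta>3/10$, used in the regular theory. Because $E_uq=0$, we have $\Gamma=0$ when $\mathcal A=\mathcal B$. This gives the following special case.

**Corollary 1.** Under the conditions of Theorem 2, with $p=2$ and $\mathcal A=\mathcal B$,

$$n^{7/10}\hat\tau^3\xrightarrow{D}N(0,\varsigma^2),\qquad \varsigma^2=\frac{\Sigma}{16c_0^3Q(1)^2}.$$

The limiting density of $n^{7/30}\hat\tau$ is thus proportional to $r^2\exp\{-r^6/(2\varsigma^2)\}$. It has two modes and vanishes at the true direction.

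We turn to the coefficient functions. Let $\hat\phi(z)$ consist of the last $p$ components of $\hat\Phi_{\hat\theta,\hat h}(z)$. The slope of the fitted surface within the hyperplane $\hat\theta^Tx=z$ is $(I-\hat\theta\hat\theta^T)\hat\phi(z)$. This is the estimate of the slopes in (2).

**Theorem 3.** Assume the conditions of Theorem 2. Let $z_1,z_2$ be interior points of $\mathcal U$ with $\alpha=\dot a(z_1)-\dot a(z_2)\ne0$, and put $\hat d=\hat\phi(z_1)-\hat\phi(z_2)$. For every $\delta>0$,

$$(I-\hat\theta\hat\theta^T)\hat d=-\alpha(\hat\theta-\theta_0)+O_p(n^{-2/5+\delta}),\tag{6}$$

$$\hat d/|\hat d|=\operatorname{sign}(\alpha)\,\theta_0+O_p(n^{-2/5+\delta}).\tag{7}$$

In particular, $n^{2/5}|(I-\hat\theta\hat\theta^T)\hat d|\to\infty$ in probability.

By (6), pointwise confidence limits of the usual width $O_p(n^{-2/5})$ exclude every constant slope with probability tending to 1, although the true slope is constant. The spurious variation has the shape of $\dot a$.

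By (7), the fitted coefficients contain a better estimate of $\theta_0$ than $\hat\theta$ itself. The idea of recovering a direction from fitted gradients is that of the outer product method of Xia, Tong, Li, and Zhu (2002).

Exact constancy of the slopes is not essential. Suppose that $\beta(u)=\beta+\kappa_n\gamma(u)$ in (2), with $\kappa_n\ge0$, and define

$$Q_\kappa(r)=E_{\mathcal B}\big[\{(\tfrac12\ddot a\,r-\kappa\dot\gamma)^Tq\,r\}^2\big],\qquad \mathcal I=E_{\mathcal B}[q\dot\gamma\dot\gamma^Tq].$$

**Theorem 4.** Assume (C1)–(C6) with $\mathcal A=\mathcal B$, and let the law of $\{(x_t,\varepsilon_t)\}$ be free of $n$. Suppose that $\dot\gamma$ is locally Lipschitz and is not equal on $\mathcal U$ to $\ddot a$ times a constant vector.

(a) If $n^{7/30}\kappa_n\to\kappa<\infty$, then $n^{7/30}\hat\tau\xrightarrow{D}\operatorname{argmin}_r\{Q_\kappa(r)-\xi^Tr\}$.

(b) If $n^{7/30}\kappa_n\to\infty$ and $n^{1/5}\kappa_n\to0$, then $n^{7/10}\kappa_n^2\,\hat\tau\xrightarrow{D}\frac12\mathcal I^{-1}\xi$.

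In case (b), the information suggests an error of order $(n^{1/2}\kappa_n)^{-1}$. The actual error is larger by a factor of order $n^{-1/5}/\kappa_n$, which diverges. This happens even though the variation of the slopes is far above their usual estimation error $n^{-2/5}$.

## 3. EXAMPLES

**Example 1.** Let the $x_t$ be independent and uniform on $\mathcal B=[-1,1]^2$, and take $\mathcal A=[-1,1]\times[v_1,v_2]$. Then $P_u(v,v')=1+3vv'$ and $q=v^2-1/3$. With $A=\int_{-1}^1\ddot a^2>0$,

$$\Gamma=\frac{k_1A}{24}(v_2-v_1)(1-v_1^2-v_1v_2-v_2^2).$$

The choices $[v_1,v_2]=[-.9,.9]$, $[-1,1]$, and $[.5,1]$ give the rates $n^{-3/10}$, $n^{-7/30}$, and $n^{-1/5}$, respectively. Thus all three rates occur for the same data. Leaving a tenth of the observations out of the criterion improves the rate.

When $\mathcal A=\mathcal B$, we have $Q(1)=A/90$, $c_0^5=8\sigma^2k_2/(k_1^2A)$, and $\Sigma=32\sigma^4k_3/15$, where $k_3=\int(2\dot K-K*\dot K)^2$. Hence $\varsigma^2=1080\,\sigma^4k_3/(A^2c_0^3)$.

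**Example 2.** Consider the noisy Hénon map

$$y_t=a(y_{t-1})+.28y_{t-2}+\varepsilon_t,\qquad a(u)=6.8-.19u^2\quad(|u|\le10),$$

with independent normal errors. To prevent escape to infinity, continue $a$ outside $[-10,10]$ as a smooth function of compact support.

The chain $x_t=(y_{t-1},y_{t-2})^T$ is a bounded perturbation of a stable linear autoregression. It is therefore geometrically ergodic (An and Huang 1996), and its stationary version satisfies (C1) (Bradley 2005). Its stationary density is a mixture of two-step transition densities, so it is positive and Lipschitz.

Corollary 1 applies on any convex body $\mathcal A=\mathcal B\subset[-10,10]^2$. In one-step prediction, the threshold variable $y_{t-1}$ is found at the exact rate $n^{-7/30}$. By Theorem 3, the constant slope $.28$ appears to vary linearly with it.

## 4. CONCLUSION

Allowing the slopes to vary has a large cost when they are in fact constant. Under our conditions, the cross-validated direction converges at one of three slow rates, and its error reappears as variation in the fitted slopes. When $\mathcal A=\mathcal B$, the true threshold variable also loses to the estimated one by an unbounded margin in the criterion. Plots of the slopes and comparisons of threshold variables should be read with this in mind.

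The results are asymptotic. The exponents $7/30$ and $1/4$ are close, and we have not studied the accuracy of the approximations in finite samples. Condition (C5) excludes the Epanechnikov kernel, and (C2) excludes fitting over an unbounded region.

## APPENDIX: PROOFS

Throughout, $m$ is the regression function, $h/b$ ranges over a compact subset of $(0,\infty)$, and $M$ is a large fixed constant that may increase from line to line. Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, $\theta$, $h$, or $x$.

We write $R\prec r$ if, for all $\delta,k>0$, $\Pr(|R|>n^\delta r)\le n^{-k}$ for large $n$, uniformly in any nonrandom parameters. For example, $\max_{t\le n}|\varepsilon_t|\prec1$. If a statistic is Lipschitz in its parameters with constant $\prec n^C$, a union bound over a polynomial grid makes the bounds below hold for all parameter values simultaneously. We call this the grid argument.

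For $x\in\mathcal B$, define

$$\mathcal D_M(x)=\{x'\in\mathcal B:|\theta^T(x'-x)|\le Mb\},\qquad \pi(x)=\Pr\{x_t\in\mathcal D_1(x)\},$$

$$K_x(x')=K\{\theta^T(x'-x)/h\}1_{\mathcal B}(x'),\qquad W(x)=E[K_x(x_t)X_tX_t^T].$$

The region where $K_x$ is bounded away from zero contains a copy of $\mathcal B$ scaled by a multiple of $b$. Hence $\|W(x)^{-1}\|\le n^C$, which supplies the Lipschitz constants for the grid argument.

Cut $\mathcal B$ into cells $\mathcal C_j$ by the hyperplanes $\theta^Tx=jb$. Let $N_j$ be the value of $n\pi$ at some point of $\mathcal C_j$. Call a cell *active* if $\theta^T\mathcal C_j$ is within $Mb$ of $\theta^T\mathcal A$. Sums over $j$ run over active cells.

Finally, put $g=f1_{\mathcal B}$ and $g_1(u)=\int g(u,v)\,dv$. Let $\mathcal B_u=\{v:(u,v)\in\mathcal B\}$, and let $d(u)$ be the distance from $u$ to the nearer end of $\mathcal U$.

### Lemma A.1

(a) For $x'\in\mathcal D_M(x)$,

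$$\Pr\{x_t\in\mathcal D_M(x)\}\asymp\pi(x)\asymp\pi(x'),\qquad X'^TW(x)^{-1}X'\lesssim1/\pi(x).$$

(b) There are $O(1/b)$ cells, $N_j\lesssim b^{-4}$, and $\sum_jN_j^{-1/2}\lesssim b^{1/4}$.

(c) If $r/d(u)$ is sufficiently small, then

$$\int\sup_{|z|\le r}|g(u+z,v)-g(u,v)|\,dv\lesssim r\,g_1(u)/d(u),$$

and $P_u(v,v)\lesssim1$ for $v\in\mathcal B_{u+z}$, $|z|\le r$.

**Proof.** Let $\mathcal D'$ be the image of a convex body $\mathcal D$ under a contraction of fixed ratio about one of its points. For every affine function $\ell$,

$$\sup_{\mathcal D}\ell^2\lesssim|\mathcal D'|^{-1}\int_{\mathcal D'}\ell^2.\tag{A.1}$$

Indeed, by John's theorem and affine invariance, we may assume that $\mathcal D'$ contains the unit ball and that $\mathcal D$ lies in a ball of bounded radius. Then (A.1) is the equivalence of two norms on a finite-dimensional space.

Contraction about $x$ with ratio $\varrho$ maps $\mathcal D_M(x)$ into $\mathcal D_{\varrho M}(x)$. Together with $\mathcal D_1(x')\subset\mathcal D_{M+1}(x)$, this proves the comparisons in (a). For small $\varrho$, $K_x$ is bounded below on the image. Thus (A.1) gives $E[K_x(x_t)\ell(x_t)^2]\gtrsim\pi(x)\ell(x')^2$ for all affine $\ell$, which is the remaining assertion of (a).

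Consider a hyperplane orthogonal to $\theta$ at distance $d$ from the nearer end of $\theta^T\mathcal B$. It contains the center of a ball in $\mathcal B$ of radius $d/C$. To see this, contract a fixed inscribed ball toward a point of $\mathcal B$ at which $\theta^Tx$ is extreme. The section therefore has volume $\gtrsim d^{p-1}$. For an ellipsoid it has volume $\gtrsim d^{(p-1)/2}$.

Under each alternative in (C3), the sections near active cells thus have volume $\gtrsim d^{7/2}$. If the $i$th cell from an end is active, it has $N_j\gtrsim nb(ib)^{7/2}=b^{-1/2}i^{7/2}$. Summation gives the last bound in (b), and the other two are immediate.

For (c), let $(u,v_u)$ be the center of the ball just constructed for $\theta=\theta_0$, and put $\varrho=Cr/d(u)\le1$. Convexity gives, for $|z|\le r$,

$$v_u+(1-\varrho)(\mathcal B_u-v_u)\ \subset\ \mathcal B_{u+z}\ \subset\ v_u+(1+\varrho)(\mathcal B_u-v_u).$$

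The shell between the inner and outer sets has volume $\lesssim\varrho|\mathcal B_u|$. On the inner set we use the Lipschitz property of $f$. This proves the integral bound. The bound on $P_u(v,v)=\sup_\ell\ell(v)^2/E_u\ell(V)^2$ follows from (A.1). ∎

### Lemma A.2

Let $O_t=(x_t,\varepsilon_t)$, and let $\mathcal D$ be a set with $\Pr(x_t\in\mathcal D)=\pi$. Suppose that $G(O_1,\ldots,O_k)$, $k\le3$, is *degenerate*, meaning that it integrates to zero in each argument under the marginal law of $O_t$. Suppose also that

$$|G|\le\prod_{i=1}^k\{1_{\mathcal D}(x_i)+\pi\}(1+\varepsilon_i^2).$$

Then the sum of $G(O_{t_1},\ldots,O_{t_k})$ over all $t_1,\ldots,t_k\le n$, with any nonrandom weights bounded by 1, is $\prec(1+n\pi)^{k/2}$.

**Proof.** We use the decoupling method of Yoshihara (1976). Expand the $2l$th power of the sum. In each term, group the $2lk$ time indices into clusters by linking indices at distance at most $\log^2n$.

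By absolute regularity, the joint law of the clusters differs in total variation from the product of their laws by less than any negative power of $n$. The term has bounded second moment under both laws. We may therefore use the product law, at a total cost of $o(1)$.

Under that law, a term has mean zero if some cluster contains only one of the $2lk$ indices. Otherwise there are $i\le lk$ clusters, and Hölder's inequality bounds the mean by $C\pi^i$. There are $O\{n^i(\log n)^{4lk}\}$ such terms. The $2l$th moment is thus $O\{(\log n)^{4lk}(1+n\pi)^{lk}\}$. Since $l$ is arbitrary, Markov's inequality completes the proof. ∎

In particular, an active cell contains $\prec N_j$ observations.

Call a symmetric nonrandom kernel $G$ *banded* if $|G(x,x')|\lesssim1/\pi(x)$, and if $G(x,x')=0$ unless $x$ is in an active cell and $x'\in\mathcal D_M(x)$. The next lemma is a version of the central limit theorem of Hall (1984) for our setting; see also Fan and Li (1999).

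### Lemma A.3

For banded $G$, let $U_n(G)=n^{-1}\sum_{s\ne t}G(x_s,x_t)\varepsilon_s\varepsilon_t$. Then $U_n(G)\prec b^{-1/2}$. If

$$b\iint G(x,x')^2f(x)f(x')\,dx\,dx'\to\upsilon,$$

then $b^{1/2}U_n(G)\xrightarrow{D}N(0,2\sigma^4\upsilon)$.

**Proof.** Write $U_n(G)=2\sum_tG_t\varepsilon_t$, where $G_t=n^{-1}\sum_{s<t}G(x_s,x_t)\varepsilon_s$. By (C1), this is a sum of martingale differences.

We claim that $G_t\prec N_j^{-1/2}$ when $x_t\in\mathcal C_j$. The terms with $s>t-\log^2n$ contribute $\prec N_j^{-1}$. In the remaining sum, absolute regularity lets us replace $x_t$ by an independent copy. Conditioning on the copy and applying Lemma A.2 proves the claim.

Hence $\sum_tG_t^2\varepsilon_t^2\prec1/b$. This sum has polynomially bounded moments, so Burkholder's inequality gives $U_n(G)\prec b^{-1/2}$. Also $b^2\sum_tG_t^4\to0$ in probability. By the martingale central limit theorem (Hall and Heyde 1980, cor. 3.1), it remains to show that $b\sum_tG_t^2\to\sigma^2\upsilon/2$ in probability.

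We have

$$\sum_tG_t^2=\sum_jn^{-2}\sum_t\sum_{s,s'<t}1_{\mathcal C_j}(x_t)G(x_s,x_t)G(x_{s'},x_t)\varepsilon_s\varepsilon_{s'} .$$

Subtract from each summand its integral with respect to the marginal law of $x_t$. The result is degenerate of order three, so by Lemma A.2 its total is $\prec\sum_jN_j^{-2}N_j^{3/2}\lesssim b^{1/4}$. The subtracted terms add up to

$$n^{-1}\sum_{s,s'}\{1-\max(s,s')/n\}\,G^{(2)}(x_s,x_{s'})\varepsilon_s\varepsilon_{s'},$$

where $G^{(2)}(x',x'')=\int G(x',x)G(x'',x)f(x)\,dx$ is banded.

The off-diagonal part is $\prec b^{-1/2}$, by the martingale bound already proved, which allows these weights. The diagonal part has mean $\frac{n-1}{2n}\sigma^2\iint G^2ff$. By Lemma A.2 it differs from its mean by $\prec\sum_jN_j^{-1/2}$. Multiplying by $b$ completes the proof. ∎

Define the population smoother and its residual by

$$L(x,x')=K_x(x')X^TW(x)^{-1}X',\qquad \eta(x)=m(x)-\int L(x,x')m(x')f(x')\,dx'.$$

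With all functions set to zero outside $\mathcal B$, put

$$\lambda(x')=w(x')\eta(x')-\int_{\mathcal A}\eta(x)L(x,x')f(x)\,dx,\qquad L^{(2)}(x',x'')=\int_{\mathcal A}L(x,x')L(x,x'')f(x)\,dx,$$

$$H(x,x')=L^{(2)}(x,x')-w(x)L(x,x')-w(x')L(x',x),$$

$$J_1=E_{\mathcal A}[\eta^2],\qquad J_2=\sigma^2E\,L^{(2)}(x_t,x_t),\qquad T=2\sum_t\lambda(x_t)\varepsilon_t+U_n(H).$$

Let $\rho=b+|\tau|$, and let $\psi_x(x')$ be $m(x')$ minus the tangent plane of $m$ at $x$. On $\mathcal D_M(x)$ we have $|u'-u|\lesssim\rho$, and so $|\psi_x|\lesssim\rho^2$ under (3).

Let $\ell_x$ be the population affine fit to $m$ with weight $K_x$. The fit reproduces affine functions. Therefore

$$\eta(x)=-\int L(x,x')\psi_x(x')f(x')\,dx',\tag{A.2}$$

and Lemma A.1 gives

$$\sup_{\mathcal D_M(x)}|m-\ell_x|+|\eta|+|\lambda|\lesssim\rho^2,\qquad 0\le J_2\lesssim1/b,\qquad H\text{ is banded}.\tag{A.3}$$

### Lemma A.4

Simultaneously for all $\theta$ and $h$,

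$$\hat S(\theta,h)-\sum_{x_t\in\mathcal A}\varepsilon_t^2-nJ_1-J_2-T\ \prec\ b^{1/4}+nb^2\rho^4 .$$

**Proof.** For $x$ in an active cell, put $Y_x(x')=W(x)^{-1/2}X'$ and

$$\Delta(x)=n^{-1}\sum_sK_x(x_s)Y_x(x_s)Y_x(x_s)^T-I,$$

$$\mathcal E(x)=n^{-1}\sum_sK_x(x_s)Y_x(x_s)\varepsilon_s,\qquad \mathcal R(x)=n^{-1}\sum_sK_x(x_s)Y_x(x_s)(m-\ell_x)(x_s).$$

All three have mean zero, the last by the normal equations. Write $N$ for the $N_j$ of the cell. Lemmas A.1 and A.2 and the grid argument give, simultaneously in $(x,\theta,h)$,

$$\Delta\prec N^{-1/2},\qquad \mathcal E\prec n^{-1/2},\qquad \mathcal R\prec\rho^2n^{-1/2},\qquad \sup_{\mathcal D_M(x)}|Y_x|\lesssim(n/N)^{1/2}.\tag{A.4}$$

Deleting one observation changes each of $\Delta$, $\mathcal E$, and $\mathcal R$ by $\prec N^{-1/2}$ times its bound in (A.4). Because $N\gtrsim b^{-1/2}$, all the matrices $I+\Delta_{-t}$ have bounded inverses outside an event of probability smaller than any negative power of $n$.

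The leave-one-out residual is $\varepsilon_t+\eta(x_t)-D_t$, where

$$D_t=Y_x(x)^T(I+\Delta_{-t})^{-1}(\mathcal E_{-t}+\mathcal R_{-t})\quad\text{at }x=x_t .$$

Put $D^{(1)}(x)=Y_x(x)^T\mathcal E(x)=n^{-1}\sum_sL(x,x_s)\varepsilon_s$ and $D^{(2)}(x)=Y_x(x)^T(\mathcal R-\Delta\mathcal E)(x)$. Let $\rho_j=\rho^2+N^{-1/2}$. Expanding the inverse gives

$$D_t-n^{-1}\sum_{s\ne t}L(x_t,x_s)\varepsilon_s-D^{(2)}(x_t)\prec\rho_j/N.\tag{A.5}$$

Moreover, $|\eta|+|D^{(1)}|\prec\rho_j$ and $D_t-D^{(1)}(x_t)\prec\rho_jN^{-1/2}$.

Now fix $(\theta,h)$ and sum the squared residuals over $x_t\in\mathcal A\cap\mathcal C_j$. We make three replacements.

First, replacing $(\eta(x_t)-D_t)^2$ by $(\eta-D^{(1)})^2(x_t)$ costs $\prec N^{1/2}\rho_j^2$ in total.

Second, $\sum_t\varepsilon_tD^{(2)}(x_t)$ consists of two degenerate sums. They have orders two and three, and their kernels are bounded by $C\rho^2/N$ and $C/N^2$ times the envelope in Lemma A.2. Their total is therefore $\prec\rho^2+N^{-1/2}$. By (A.5), replacing $\sum_t\varepsilon_tD_t$ by $n^{-1}\sum_t\sum_{s\ne t}L(x_t,x_s)\varepsilon_s\varepsilon_t$ costs $\prec\rho_j\le N^{1/2}\rho_j^2$.

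Third, replace $\sum_t(\eta-D^{(1)})^2(x_t)$ by $n\int_{\mathcal A\cap\mathcal C_j}(\eta-D^{(1)})^2f$. On expanding the square, the difference consists of degenerate sums of orders one, two, and three. Their kernels have sizes $\rho^4$, $\rho^2/N$, and $1/N^2$. The cost is $\prec\rho^4N^{1/2}+\rho^2+N^{-1/2}\le N^{1/2}\rho_j^2$.

By Lemma A.1(b), the total cost over all cells is

$$\prec\sum_jN_j^{1/2}\rho_j^2\lesssim b^{-3}\rho^4+b^{1/4}=nb^2\rho^4+b^{1/4}.$$

Expanding $n\int_{\mathcal A}(\eta-D^{(1)})^2f$ and collecting terms now gives the stated expression, with $n^{-1}\sum_sL^{(2)}(x_s,x_s)\varepsilon_s^2$ in place of $J_2$. Lemma A.2, applied in each cell, shows that these two differ by $\prec\sum_jN_j^{-1/2}$. The resulting bound does not involve the cells, and the grid argument makes it simultaneous. ∎

From now on, $(\omega,c)$ ranges over a compact set and $\bar h=cb$. In these coordinates,

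$$K_x(x')=K\{(u'-u)/\bar h+\omega^T(v'-v)\}1_{\mathcal B}(x').$$

The windows for $\theta$ and for $\theta_0$ contain one another after a change of $M$. We therefore define windows and cells using $\theta_0$.

The first two derivatives of $K_x$ in $(\omega,c)$ are bounded and are supported in $\mathcal D_M(x)$. By Lemma A.1(a), the corresponding matrices $W^{-1/2}(\partial W)W^{-1/2}$ are bounded. Together with (A.2), this shows that for every derivative $\partial$ of order at most two,

$$|\partial L(x,x')|\lesssim\frac{1_{\mathcal D_M(x)}(x')}{\pi(x)},\qquad|\partial\eta|+|\partial\lambda|\lesssim b^2,\qquad\partial H\text{ is banded}.\tag{A.6}$$

### Lemma A.5

Uniformly in $(\omega,c)$, and with $R_n(c)=O(\log n)$,

$$nJ_1+J_2=b^{-1}\{c^4F(\omega)+\nu/c\}+R_n(c)+O(|\omega|\log n).\tag{A.7}$$

For fixed $(\omega,c)$, and for almost all $(u,v,v',z)$ with $v,v'\in\mathcal B_u$,

$$\bar h\,g_1(u)H\{(u,v),(u+\bar hz,v')\}\to\Psi_u\{z+\omega^T(v'-v),v,v'\}.\tag{A.8}$$

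Also, $\lambda/\bar h^2$ converges almost everywhere to a limit that is even in $\omega$. The exceptional sets do not depend on $\omega$.

**Proof.** First let $d(u)\ge Mb$, and put $\chi=b/d(u)$. Call a function of $\omega$ *small* if it is $O(\chi)$ and differs from its value at $\omega=0$ by $O(\chi|\omega|)$.

Change variables from $x'$ to $(\zeta,v')$, where $u'=u+\bar hz_\omega$ and $z_\omega=\zeta-\omega^T(v'-v)$. Define the measures

$$d\mu_\omega=\frac{K(\zeta)\,g(u+\bar hz_\omega,v')}{g_1(u)}\,d\zeta\,dv',\qquad d\mu=\frac{K(\zeta)\,g(u,v')}{g_1(u)}\,d\zeta\,dv' .$$

Apply Lemma A.1(c) at $u$ with $r\asymp b$, and then at $u+\bar h\zeta$ with $r\asymp b|\omega|$. This shows that $\mu_\omega-\mu$ is small in total variation.

Let $e(\zeta,v')$ be the vector with components $\zeta/\sqrt{k_1}$, $1$, and $(\operatorname{var}_uV)^{-1/2}(v'-E_uV)$. These components are a basis of the affine functions of $x'$, and they are orthonormal under $\mu$. By Lemma A.1(c), they are bounded on the supports of all these measures. Put $\mathcal G_\omega=\int ee^Td\mu_\omega$. For large $M$, $\mathcal G_\omega^{-1}-I$ is small, and

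$$\bar h\,g_1(u)L(x,x')=K(\zeta)\,e(0,v)^T\mathcal G_\omega^{-1}e(\zeta,v')=K(\zeta)\{P_u(v,v')+\text{small}\}.\tag{A.9}$$

At fixed $(\zeta,v')$, the difference $\bar h^{-2}\psi_x(x')-\frac12\ddot a(u)z_\omega^2$ and its gradient in $\omega$ are $O(b)$, by (C4). So this difference is small. We also have

$$E_u[P_u(v,V)(V-v)(V-v)^T]=-q(x).\tag{A.10}$$

Substituting in (A.2) and in the integral of $L^2$ gives

$$\eta(x)/\bar h^2=\bar\eta_\omega(x)+\text{small},\qquad \bar\eta_\omega=\tfrac12\ddot a\,(\omega^Tq\omega-k_1),\tag{A.11}$$

$$\bar h\,g_1(u)\int L(x,x')^2f(x')\,dx'=k_2P_u(v,v)+\text{small}.$$

Integrate the square of (A.11), and the last display divided by $g_1(u)$, against $wf$. Since $b^{-1}\int_{d(u)\ge Mb}\chi\,du=O(\log n)$, we obtain (A.7) with all the integrals restricted to $d(u)\ge Mb$.

The zone $d(u)<Mb$ meets a bounded number of cells. By (A.6), its contribution to $nJ_1+J_2$ is $O(1)$, and so is the gradient of that contribution in $\omega$. The same holds for its contribution to $b^{-1}\{c^4F+\nu/c\}$, because $P_u$ and $q$ are bounded. This proves (A.7), with $R_n(c)$ defined as the error at $\omega=0$.

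At a fixed interior $u$ we have $\chi\to0$, and $g_1$ and $P_u$ are continuous there by Lemma A.1(c). By (C3), $w$ is continuous almost everywhere. Substitute (A.9) in the definition of $H$ and use bounded convergence. The integral defining $L^{(2)}$ produces the convolution $K*K$, and we obtain (A.8). In the same way, (A.9) and (A.11) give

$$\lambda(x)/\bar h^2\to w(x)\bar\eta_\omega(x)-E_u[P_u(v,V)\,w(u,V)\,\bar\eta_\omega(u,V)].$$

This limit is even in $\omega$. ∎

### Proof of Theorem 1

We first locate $\hat\theta$. The function $m(x)-\eta(x)=\ell_x(x)$ is affine on each hyperplane orthogonal to $\theta$. There is a unit vector $\vartheta$ orthogonal to $\theta$ whose first coordinate is $|\tau|$. By (C4), there are a ball in $\mathcal A$ and a fixed $r>0$ such that, for $x$ in the ball, $x\pm r\vartheta\in\mathcal A$ and

$$|\eta(x+r\vartheta)-2\eta(x)+\eta(x-r\vartheta)|=|a(u+r|\tau|)-2a(u)+a(u-r|\tau|)|\gtrsim|\tau|^2.\tag{A.12}$$

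Hence $J_1\gtrsim|\tau|^4$ for every $\theta$.

By (A.3), Lemmas A.2 and A.3, and the grid argument,

$$T\prec n^{1/2}\rho^2+b^{-1/2}\lesssim b^{1/2}n\rho^4 .$$

Lemma A.4 therefore gives $\hat S-\sum_{x_t\in\mathcal A}\varepsilon_t^2=nJ_1+J_2+o_p(n\rho^4)$, uniformly. With probability tending to 1, the right side is $\lesssim1/b$ at $\theta_0$ and is $\gtrsim M^4/b$ whenever $|\tau|\ge Mb$, with constants free of $M\ge1$. Thus $\hat\tau=O_p(b)$.

Set $Z_n=b^{1/2}T$. Lemmas A.4 and A.5 give (5). Property (a) follows from (A.6), Lemmas A.2 and A.3, and the grid argument. For the second derivatives, the grid argument uses the Lipschitz property of $\ddot K$.

Next we prove (b) and (c). By (A.6), the sequences in Lemma A.5 have bounded second derivatives in $\omega$ at each fixed interior $u$. Their gradients in $\omega$ therefore converge to the gradients of their limits.

The limit of $\lambda/\bar h^2$ is even. By bounded convergence, both $\nabla_\omega\lambda$ at $\omega=0$ and the difference between the values of $\lambda$ at $\pm\omega$ are $o(b^2)$ in $L^2(f)$. So the linear part of $T$ contributes a variance of $bn\cdot o(b^4)=o(1)$ to the quantities in (b) and (c).

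For the quadratic part in (b), apply Lemma A.3 to $G=r^T\nabla_\omega H$ at $\omega=0$, for a fixed vector $r$. Each cell contributes $O(1)$ to $\iint G^2ff$. Hence the points with $d(u)<\delta$ contribute $O(\delta+b)$ to $b\iint G^2ff$. Elsewhere we use (A.8) and bounded convergence. Letting $\delta\to0$ gives

$$b\iint G^2ff\to\frac1c\int_{\mathcal U}\int E_u\big[\{\partial_\zeta\Psi_u(\zeta,V,V')\}^2\{r^T(V-V')\}^2\big]\,d\zeta\,du .$$

The Cramér–Wold device gives the limit in (b). The same argument gives a centered normal limit in (c), with variance

$$\frac{2\sigma^4}c\int_{\mathcal U}\int E_u\Big[\big(\Psi_u\{z+\omega^T(V'-V),V,V'\}-\Psi_u\{z-\omega^T(V'-V),V,V'\}\big)^2\Big]\,dz\,du .$$

The functions $K$ and $K*K$ have different supports, so they are linearly independent. Whenever $(u,v)\in\mathcal A$ and $P_u(v,v')\ne0$, it follows that $\Psi_u(\cdot,v,v')$ is a nonzero function of compact support. Such a function is neither constant nor periodic. This happens on a set of $(u,v,v')$ of positive measure, so both variances are positive for nonzero $r$ and $\omega$. ∎

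### Proof of Theorem 2

The function $c^4F(\omega)+\nu/c$ has minimum $5\nu/(4c_*)$, attained on $\Omega_*\times\{c_*\}$. By (C6), these points are admissible for large $n$. By Theorem 1, its value at $(\hat\omega,\hat c)$ exceeds the minimum by $O_p(b^{1/2}n^\delta)$ for every $\delta>0$. Since $c^4F_*+\nu/c$ is strongly convex on compact sets,

$$F(\hat\omega)-F_*=O_p(b^{1/3}),\qquad\hat c-c_*=O_p(b^{1/6}).\tag{A.13}$$

In particular, $n^{1/5}\hat h\to c_*$. Likewise, the minimizer $\tilde c$ at $\omega=0$ satisfies $\tilde c-c_0=O_p(b^{1/6})$.

Suppose that $\Gamma$ is positive semidefinite. Then $\Omega_*=\{0\}$, $c_*=c_0$, and $\hat\omega=O_p(b^{1/12})$. Put $\bar\tau=cb\omega=\tau/\theta_1$ and $\xi_n=-\nabla_\omega Z_n(0,c_0)/c_0$, so that $\xi_n\xrightarrow{D}\xi$. By (5) and Theorem 1(a), uniformly for $|\omega|\le b^{1/13}$ and $|c-c_0|\le b^{1/13}$,

$$\hat S(\omega,c)-\hat S(0,c)=c^2n^{3/5}\bar\tau^T\Gamma\bar\tau+nQ(\bar\tau)-n^{3/10}\bar\tau^T\{\xi_n+o_p(1)\}+o_p(1).\tag{A.14}$$

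With probability tending to 1, $\hat\omega$ minimizes (A.14) at $c=\hat c$. Also, $-\Lambda_n$ lies between the minima of (A.14) at $c=\hat c$ and at $c=\tilde c$. It is therefore enough to study (A.14) at these two values of $c$.

In case (a), put $\bar\tau=n^{-3/10}r$. Comparison with $r=0$ shows that the minimizing $r$ is $O_p(1)$. On bounded sets, (A.14) equals $c_0^2r^T\Gamma r-\xi_n^Tr+o_p(1)$. Both limits follow.

In case (b), put $\bar\tau=n^{-7/30}r$ and divide by $n^{1/15}$. We obtain

$$c^2n^{1/15}r^T\Gamma r+Q(r)-r^T\{\xi_n+o_p(1)\}+o_p(1).$$

Comparison with $r=0$ shows that the minimizer $\hat r$ is $O_p(1)$ and that $\hat r^T\Gamma\hat r\to0$. Comparison with points of $\ker\Gamma$ gives

$$Q(\hat r)-\xi_n^T\hat r\le\min_{r\in\ker\Gamma}\{Q(r)-\xi_n^Tr\}+o_p(1).$$

Hence, in any subsequential weak limit of $(\hat r,\xi_n)$, the first component minimizes $Q(r)-\xi^Tr$ over $\ker\Gamma$. The minimum values converge as well.

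Every such minimizer is a subgradient at $\xi$ of the finite convex function $\xi\mapsto\max_{r\in\ker\Gamma}\{\xi^Tr-Q(r)\}$. That function is differentiable almost everywhere, and $\xi$ has a density. So the minimizer is almost surely unique. The projection of $\xi$ on $\ker\Gamma$ is almost surely nonzero and $Q$ is quartic, so the minimum is negative and the minimizer is nonzero.

In case (c), $F_*<F(0)$. Thus $0\notin\Omega_*$ and $c_*>c_0$, and the two limits follow from (5) and (A.13).

Finally, suppose that $\Omega_*=\{\pm\omega_*\}$. The Łojasiewicz inequality states that, on a compact set, the polynomial $F-F_*$ is at least a positive multiple of some power of the distance to its zero set. So (A.13) implies that $\hat\omega$ approaches $\Omega_*$ at a polynomial rate. On the event that $\hat\omega$ is nearer to $\omega_*$, Theorem 1(a) and (5) give

$$0\ge b^{1/2}\{\hat S(\hat\omega,\hat c)-\hat S(-\omega_*,c_*)\}\ge Z_n(\omega_*,c_*)-Z_n(-\omega_*,c_*)+o_p(1).$$

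By Theorem 1(c), this event has probability at most $1/2+o(1)$. The same bound holds for the other sign, so both probabilities tend to $1/2$. ∎

Corollary 1 follows because, for $p=2$, the minimizer in case (b) solves $4Q(1)r^3=\xi$.

### Proof of Theorem 3

Let $z$ be $z_1$ or $z_2$, let $|\tau|\le Mb$, and choose $x\in\mathcal B$ with $\theta^Tx=z$. Then $n\pi(x)\asymp b^{-4}$, and the proof of (A.4) applies whether or not the cell is active.

The sample affine fit differs from $\ell_x$ by $Y_x(\cdot)^T(I+\Delta)^{-1}(\mathcal E+\mathcal R)$, which is $\prec b^2$ on $\mathcal D_1(x)$. By (A.3) and Taylor's theorem, the affine function

$$x'\mapsto\hat\Phi_{\theta,h}(z)^TX'-\{a(z)+\dot a(z)(u'-z)+\beta^Tv'\}$$

is also $\prec b^2$ there, simultaneously in $(\theta,h)$.

The window contains a cylinder with axis $\theta$, height of order $b$, and radius bounded away from zero. The gradient of this affine function is therefore $\prec b$ along $\theta$ and $\prec b^2$ in the orthogonal directions. Taking the difference between $z_1$ and $z_2$ gives

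$$\hat d=\alpha\theta_0+\alpha_n\hat\theta+O_p(b^2n^\delta),\qquad\alpha_n=O_p(bn^\delta).$$

Since $(I-\hat\theta\hat\theta^T)\theta_0=\theta_0-\hat\theta+O_p(b^2)$, we obtain (6). Since $\alpha_n(\hat\theta-\theta_0)=O_p(b^2n^\delta)$, we obtain (7). The last assertion follows from (6) and Theorem 2. ∎

### Proof of Theorem 4

In both cases $\kappa_n=o(b)$. The regression function entered the proof of Theorem 1 only through $\psi_x$ and (A.12). The function $\psi_x(x')$ now has the additional terms

$$\kappa_n(u'-u)\dot\gamma(u)^T(v'-v)+\kappa_n\{\gamma(u')-\gamma(u)-(u'-u)\dot\gamma(u)\}^Tv'.\tag{A.15}$$

These are $O(\rho^2)$ on the windows, so (A.3), (A.6), and Lemma A.4 remain valid. The second difference in (A.12) changes by $O(\kappa_n|\tau|)$, which is $o(|\tau|^2)$ for $|\tau|\ge b$. Hence $\hat\tau=O_p(b)$ as before.

After division by $\bar h^2$, the second term of (A.15) and its gradient in $\omega$ are $O(\kappa_n)$. That term is thus small in the sense of Lemma A.5. By (A.10), the first term adds $-(\kappa_n/\bar h)\dot\gamma^Tq\omega$ to $\bar\eta_\omega$.

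This addition tends to zero, so the pointwise limits in Lemma A.5 and the limit of $\xi_n$ are unchanged. Because $\mathcal A=\mathcal B$ and $E_uq=0$, expansion (5) holds with $F(\omega)$ replaced by $F(0)+Q_{\kappa_n/\bar h}(\omega)$.

By (4), (C4), and the assumption on $\dot\gamma$,

$$E_{\mathcal B}[\{(\tfrac12\ddot a\,r_1-\kappa\dot\gamma)^Tq\,r_2\}^2]>0\quad\text{whenever }(r_1,\kappa)\ne0\text{ and }r_2\ne0 .$$

Homogeneity and compactness give

$$Q_\kappa(r)\gtrsim|r|^2(|r|^2+\kappa^2),\tag{A.16}$$

and they also show that $\mathcal I$ is positive definite. The argument leading to (A.14) therefore applies. It gives

$$\hat S(\omega,c)-\hat S(0,c)=nQ_{\kappa_n}(\bar\tau)-n^{3/10}\bar\tau^T\{\xi_n+o_p(1)\}+o_p(1).$$

In case (a), put $\bar\tau=n^{-7/30}r$ and divide by $n^{1/15}$. On bounded sets the result is $Q_\kappa(r)-\xi_n^Tr+o_p(1)$.

In case (b), put $\bar\tau=n^{-7/10}\kappa_n^{-2}r$ and divide by $(b/\kappa_n)^2$, which tends to infinity. For bounded $r$ we have $\bar\tau=o(\kappa_n)$, so the result is $r^T\mathcal Ir-\xi_n^Tr+o_p(1)$.

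In both cases, (A.16) shows that the minimizing $r$ is $O_p(1)$. The limiting minimizer is almost surely unique, by the subgradient argument in the proof of Theorem 2. The stated limits follow. ∎
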